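\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\def\A{\ten A}\def\C{\ten C}\def\E{\ten E}\def\H{\ten H}\def\R{\ten R}
\def\S{\ten S}\def\T{\ten T}\def\V{\ten V}\def\W{\ten W}\def\X{\ten X}
\def\Y{\ten Y}\def\Z{\ten Z}
\def\cP{\mathcal P}\def\fL{\mathfrak L}\def\fN{\mathfrak N}
\def\RR{\mathbb R}\def\PP{\mathbb P}\def\EE{\mathbb E}\def\BB{\mathbb B}
\def\QQ{\mathbb Q}\def\SS{\mathbb S}\def\TT{\mathbb T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\lone}[1]{\|#1\|_{\ell_1}}
\newcommand{\linf}[1]{\|#1\|_{\ell_\infty}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}[section]
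\numberwithin{equation}{section}

\begin{document}
\title{Low-rank plus Dense Tensor Estimation:\\ Exact Recovery under One-sided Corruption of Almost All Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a tensor of order $m$, side $d$ and low Tucker rank when almost all of its entries are corrupted. We show that sparsity of the errors can be replaced by knowledge of their sign. Suppose that the tensor has bounded rank and incoherence, that a random set of entries at unknown locations is left clean, and that an adversary raises all other entries by arbitrary amounts. Then one semidefinite program recovers the tensor exactly, with high probability, from $O(d^{m/2}\log d)$ clean entries. It needs no initialization and no bound on the condition number. Up to logarithmic factors, this is what known polynomial-time completion methods need when the locations are given. The result is one end of a general condition that allows errors of both signs in known proportions. That condition is optimal up to a constant for matrices of bounded rank and incoherence. The estimator is stable under bounded noise, and a variant also tolerates arbitrary errors on a fraction of every slice comparable to the clean fraction. Finally, for a fixed core and factors with independent rows uniform in a ball, we find the exact information-theoretic threshold. It is $2d\log d$ clean entries, against $d\log d$ when their locations are revealed. For matrices, the convex program attains it.
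\end{abstract}

\section{Introduction}
Tensors record relations among several kinds of objects, such as exporters, importers and commodities. They are commonly summarized by a tensor $\T^*$ of low Tucker rank. Real arrays also contain outliers and heterogeneous effects, so robust methods fit a sum $\T^*+\S^*$ in which $\S^*$ is sparse. This model was developed for matrices by \citet{candes11}. For tensors of order $m$, \citet{cai21} allow a small fraction of every slice of $\S^*$ to be nonzero and estimate both parts by Riemannian gradient descent. Later work improved the admissible fraction \citep{dong22} and the statistical rate \citep{shen23}. All these results need most entries to be clean.

However, heterogeneous effects need not be rare, and often it is their \emph{direction} that is known. Congestion lengthens a travel time, and a stock-out lowers recorded demand. The anomalies that \citet{cai21} report in trade data are excess exports. Little is known about dense errors of this kind. If the errors are arbitrary, no method tolerates corruption of half the entries. Results beyond one half \citep{ganesh10,chen13,dorsi23} use independent symmetric signs, so that the errors cancel. One-sided errors do not cancel, and they can imitate a second low-rank tensor on nearly every entry.

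In this paper, we show that one-sided errors are much \emph{easier} to correct than symmetric ones. They are almost as easy as missing entries. Suppose that we observe $\A\ge\T^*$ entrywise, with equality on a hidden random set of density $p$. We recover a $d\times\cdots\times d$ tensor $\T^*$ of bounded rank and incoherence as soon as $p\gtrsim d^{-m/2}\log d$. For a matrix, this leaves only $O(\log d)$ clean entries in a row. The estimator is not told which they are, and the adversary is.

The estimator minimizes an asymmetric absolute loss plus a norm that is computable by semidefinite programming. Its analysis has two parts. The first uses the contraction principle to reduce recovery against every adversary to one property of a tensor with independent symmetric entries. The second describes enough subgradients of the norm to check that property.

\subsection{Our Contributions}
We give a single sufficient condition for recovery under dense errors with known sign proportions (Theorem~\ref{thm:main}). It covers one-sided errors, symmetric random signs, and errors of adaptively chosen sign on a random support. It does not involve the singular values of $\T^*$. Table~\ref{tab} compares it with earlier results. For matrices of bounded rank and incoherence, it is necessary up to a constant (Theorem~\ref{thm:lower}). A variant handles an additional slice-sparse component of the kind studied by \citet{cai21} (Theorem~\ref{thm:slice}).

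We then determine the exact price of not knowing the clean locations. For a fixed core and random factors it is a factor of two (Theorem~\ref{thm:sharp}). The convex program reaches this threshold when $m=2$. When $m\ge3$, the threshold lies far below $d^{m/2}$, and we reach it only by an inefficient estimator.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|l|c|l}
\hline
Method & Order & Error signs & Clean fraction & Recovery\\ \hline\hline
\citet{candes11} & $2$ & fixed & $1-c$ & exact\\
\citet{cai21} & $m$ & arbitrary & $1-c$ & exact, warm start\\
\citet{ganesh10} & $2$ & random, symmetric & any constant & exact\\
\citet{chen13} & $2$ & random, symmetric & $d^{-1/2}\log^3d$ & exact\\
\citet{dorsi23} & $m$ & random, symmetric & $d^{-m/4}\,{\rm polylog}\,d$ & approximate\\ \hline
This paper & $m$ & random, symmetric & $d^{-m/4}\log^{1/2}d$ & exact\\
This paper & $m$ & one-sided & $d^{-m/2}\log d$ & exact\\ \hline
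\end{tabular}
\caption{Sufficient fractions of clean entries for bounded rank, incoherence and condition number. Here $c$ is a small constant. The clean locations are random, except in the second row, where the errors may have any slice-sparse support. The fifth row concerns rank one.}\label{tab}
\end{table}

Several ingredients come from earlier work. Quantile losses were used for low-rank estimation by \citet{alquier19} and \citet{shen23}. Our use of contraction follows the argument of \citet{talagrand90} for embedding subspaces of $L_1$. For even $m$ we use the square unfolding of \citet{mu14}. For odd $m$, our bound on the dual norm of a random tensor follows the Cauchy--Schwarz argument of \citet{barak16}. Lemma~\ref{lem:sub} is a computable counterpart of the subgradient lemma of \citet{yuan16} for the tensor nuclear norm.

\subsection{Notations and Preliminaries}
Tensors have order $m\ge2$ and side $d\ge2$, and their entries are indexed by $\omega\in[d]^m$. A \emph{slice} is the set of entries with one coordinate fixed. The set $\SS_\alpha$ consists of the tensors with at most $\alpha d^{m-1}$ nonzero entries in every slice. We write $\lone\cdot$ and $\linf\cdot$ for entrywise norms, and $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_{\rm F}$ for the operator, nuclear and Frobenius norms. Inequalities between tensors and the maps $x_\pm=\max(\pm x,0)$ are entrywise. Unless stated otherwise, constants $C,c,C_1,\dots$ depend only on $m$.

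Let $P_j$ be the orthogonal projector onto the column space of the mode-$j$ unfolding of $\T^*$, and let $P_j^\perp=I-P_j$. The ranks of the $P_j$ are the Tucker ranks. For $J\subset[m]$, the projector $\cP_J$ applies $P_j^\perp$ in the modes $j\in J$ and $P_j$ in the other modes. These projectors sum to the identity. We put $\cP_\TT=\sum_{|J|\le1}\cP_J$.

\section{Low-rank plus Dense Tensor Model}
We observe
\begin{equation}\label{eq:model}
\A=\T^*+\S^*+\Z,\qquad \linf\Z\le\delta,
\end{equation}
where $\T^*\neq0$ is deterministic, $\S^*$ holds the gross errors, and $\delta\ge0$ is known.

\begin{assumption}\label{as:inc}
The Tucker ranks of $\T^*$ are at most $r$. For some $\mu\ge1$, we have $\|P_je_i\|^2\le\mu r/d$ for all $j\in[m]$ and $i\in[d]$.
\end{assumption}

\begin{assumption}\label{as:sign}
Let $0<g\le\tau\le1/2$. A random set $\Omega_1$ contains each index independently with probability $\tau+g$. A random set $\Omega_2$ contains each index independently with probability $\tau-g$. The joint law of the two sets is arbitrary. The errors satisfy
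\[
[\S^*]_\omega\le0\ \text{ for }\omega\in\Omega_1,\qquad [\S^*]_\omega\ge0\ \text{ for }\omega\notin\Omega_2 .
\]
\end{assumption}

Informally, zero is a $\tau$-quantile of the errors with margin $g$. The estimator knows $\tau$ but sees neither set. The adversary may choose $\S^*$ and $\Z$ after seeing $\T^*$, $\Omega_1$ and $\Omega_2$. The difficulty of the problem is governed by the \emph{effective sample size}
\[
n=g^2d^m/\tau .
\]

\begin{exmp}[One-sided errors]\label{ex:one}
Let $\S^*\ge0$, with $\S^*=0$ on a random set $\Omega$ that contains each index independently with probability $p$. Take $\Omega_1=\Omega$, $\Omega_2=\emptyset$ and $\tau=g=p/2$. Then $n=pd^m/2$. If $p\le1/2$, we may also allow negative errors on a random set of known density at most $p/2$, and still have $n\ge pd^m/12$.
\end{exmp}

\begin{exmp}[Symmetric signs]\label{ex:sym}
Let the signs of the errors be independent, equal to $0$ with probability $p$ and to each of $\pm1$ with probability $(1-p)/2$. The magnitudes are adversarial. Then $\tau=1/2$, $g=p/2$ and $n=p^2d^m/2$.
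\end{exmp}

\begin{exmp}[Adaptive signs]\label{ex:adapt}
Let $\S^*$ be arbitrary on a random set $\Omega_2$ of density $1/2-g$ and zero on its complement $\Omega_1$. Then $\tau=1/2$ and $n=2g^2d^m$.
\end{exmp}

\section{Estimating by Convex Optimization}
\subsection{A Computable Tensor Norm}
Let $\QQ$ be a closed convex cone of positive semidefinite matrices that contains the identity. For a matrix $X$, put
\begin{equation}\label{eq:cone}
N_\QQ(X)=\min\Big\{\tfrac12(\tr P+\tr Q):\ \begin{pmatrix}P&X\\X^\top&Q\end{pmatrix}\succeq0,\ Q\in\QQ\Big\}.
\end{equation}
The full cone gives the nuclear norm.

Let $q=d^{\lfloor m/2\rfloor}$. If $m$ is even, split the modes into two consecutive groups $a,b$ of equal size. Let $N_1$ be the nuclear norm of the resulting $q\times q$ unfolding.

If $m$ is odd, split the modes into $\{1\}$ and two consecutive groups $a,b$ of equal size. View a tensor $\X$ as a $d\times q^2$ matrix $X$ with columns indexed by pairs $(x,y)\in[q]^2$. The partial transpose of a $q^2\times q^2$ matrix is given by $[Q^\Gamma]_{(x,y),(x',y')}=[Q]_{(x,y'),(x',y)}$. Let $N_1(\X)=N_\QQ(X)$ with
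\[
\QQ=\{Q:\ Q\succeq0,\ Q^\Gamma\succeq0\}.
\]

In both cases, cyclic shifts of the modes give norms $N_1,\dots,N_m$. We set $\fN=m^{-1}\sum_kN_k$. For $m=2$ this is the usual nuclear norm.

\textit{Joint incoherence.} By Lemma~\ref{lem:norm}, each subdifferential $\partial N_k(\T^*)$ contains a tensor $\E_k$ with $\cP_\emptyset\E_k=\E_k$. Fix any such choice and define
\[
\nu=d^m\max\nolimits_k\linf{\E_k}^2 .
\]
The same lemma gives $1\le\nu\le(\mu r)^m$. For a matrix with singular value decomposition $U\Sigma V^\top$, we get the familiar parameter $\nu=d^2\linf{UV^\top}^2$.

\subsection{The Estimator}
Our loss is a quantile loss that ignores residuals smaller than $\delta$:
\[
\fL(\X)=\sum\nolimits_\omega\Big\{\tau\big([\A-\X]_\omega-\delta\big)_++(1-\tau)\big([\X-\A]_\omega-\delta\big)_+\Big\}.
\]
The estimator is
\begin{equation}\label{eq:est}
\widehat\T\in\argmin\nolimits_{\X}\ \fL(\X)+\lambda\fN(\X).
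\end{equation}
This is a semidefinite program of size polynomial in $d^m$, though it is far more expensive than Riemannian gradient descent. For one-sided errors without noise, we may instead solve
\begin{equation}\label{eq:hard}
\text{maximize }\ \sum\nolimits_\omega[\X]_\omega-\lambda'\fN(\X)\quad\text{subject to }\X\le\A .
\end{equation}

\section{General Statistical Guarantees}
Our first theorem applies to any norm. It also allows a further slice-sparse error, which is absent when $\alpha=0$. Let $\W_\theta$ have independent entries, equal to $0$ with probability $1-\theta$ and to each of $\pm1$ with probability $\theta/2$.

\begin{theorem}\label{thm:gen}
Suppose Assumption~\ref{as:sign} holds. Let $\fN$ be any norm, let $\E\in\partial\fN(\T^*)$ and $\lambda>0$, and put
\[
\BB=\big\{\V+\lambda\Y:\ \linf\V\le g,\ \ \E\pm\Y\in\partial\fN(\T^*)\big\}.
\]
Assume that
\begin{enumerate}
\item[(a)] $\lambda\linf\E\le g/4$;
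\item[(b)] $\PP(64\W_\theta\notin\BB)\le\eta$ for $\theta=\tau\pm g$;
\item[(c)] $4\V\in\BB$ for every $\V\in\SS_\alpha$ with $\linf\V\le1$.
\end{enumerate}
Then the following holds with probability at least $1-128\eta/g-e^{-2\tau d^m/3}$, simultaneously for all admissible $\S^*,\Z$ and all $\R\in\SS_\alpha$. Given the data $\T^*+\S^*+\Z+\R$, every solution of (\ref{eq:est}) satisfies
\begin{equation}\label{eq:bound}
d^{-m}\lone{\widehat\T-\T^*}\le40\,\delta\tau/g .
\end{equation}
In particular, $\T^*$ is the unique solution when $\delta=0$.
\end{theorem}

For the norm of Section 3, these conditions reduce to a bound on $n$. Put $\ell=1$ if $m=2$ and $\ell=\log d$ if $m\ge3$, and define
\begin{equation}\label{eq:n0}
n_0=\nu\,\ell\,d^{m/2}+(\mu r)^{m-1}d\log d .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:inc} and \ref{as:sign} hold, with $r\le\sqrt d$ if $m$ is odd. There are constants $C_1,C_2$ with the following property. If
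\[
n\ge C_1n_0\qquad\text{and}\qquad\lambda=C_2(\tau\ell d^{m/2})^{1/2},
\]
then with probability at least $1-d^{-2}$, simultaneously for all admissible $\S^*$ and $\Z$, every solution of (\ref{eq:est}) satisfies (\ref{eq:bound}).
\end{theorem}

\textit{Remarks on the conditions of Theorem~\ref{thm:main}.} The tuning uses neither the rank nor the incoherence. The second term of (\ref{eq:n0}) is necessary for every estimator, by Theorem~\ref{thm:lower}. For the first term we have only conditional evidence, of two kinds.

First, in Example~\ref{ex:one} the adversary can replace every entry outside $\Omega$ by a huge constant. So the problem contains tensor completion, where $d^{m/2}$ is the conjectured barrier for efficient methods \citep{barak16}.

Second, $\nu$ probably cannot be dropped, for the reason given by \citet{chen15}. Let $m=2$ and $p=1/2$, and let $\T^*$ be the indicator of a $k\times k$ block. Let $\A$ equal $\T^*$ on $\Omega$ and $1$ elsewhere. Then $\A$ is a random bipartite graph with a planted biclique, $\mu r=d/k$ and $\nu=d^2/k^2$. Our condition reads $k\gtrsim\sqrt d$, which is the conjectured limit of polynomial-time recovery.

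\section{Applications}
In Sections~\ref{sec:one}, \ref{sec:two} and \ref{sec:heavy}, we impose Assumption~\ref{as:inc}, with $r\le\sqrt d$ if $m$ is odd, and take $\lambda$ from Theorem~\ref{thm:main}.

\subsection{Tensor Robust PCA with One-sided Errors}\label{sec:one}
\begin{corollary}\label{cor:one}
In Example~\ref{ex:one}, suppose that $pd^m\ge2C_1n_0$. With probability at least $1-d^{-2}$, for all admissible $\S^*$ and $\Z$, we have $d^{-m}\lone{\widehat\T-\T^*}\le40\delta$. If $\delta=0$, then on the same event $\T^*$ is the unique solution of (\ref{eq:hard}) with $\lambda'=2\lambda/p$.
\end{corollary}

The first claim is Theorem~\ref{thm:main}. For the second, $\T^*$ is feasible for (\ref{eq:hard}), and $\fL(\X)=\tau\sum_\omega[\A-\X]_\omega$ on the feasible set.

A lower bound on the clean density can be used as $p$, since the adversary may leave extra entries clean. An error of order $\delta$ is unavoidable: if $\T^*$ has entries $\pm1$, the noise can turn it into $(1+\delta)\T^*$.

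\textit{Comparison with existing literature.} For matrices, we need $O((\nu+\mu r\log d)d)$ clean entries. Completion with known locations already needs $\mu rd\log d$ entries in the worst case \citep{candes10}. For tensors, exact completion from about $d^{3/2}$ entries was proved by \citet{potechin17} for orthogonal third-order tensors. \citet{xia19} proved it for third-order Tucker tensors, with a dependence on the condition number. Corollary~\ref{cor:one} reaches the same order in $d$ with hidden locations, an arbitrary core and no such dependence. The special case in which $\T^*$ indicates a block resembles the semirandom clique and independent set problems of \citet{feige00} and \citet{feige01}.

\subsection{Dense Errors of Both Signs}\label{sec:two}
\begin{corollary}
Let $\delta=0$. Program (\ref{eq:est}) recovers $\T^*$ exactly with probability at least $1-d^{-2}$ in Example~\ref{ex:sym} if $p^2d^m\ge2C_1n_0$, and in Example~\ref{ex:adapt} if $2g^2d^m\ge C_1n_0$.
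\end{corollary}

This is immediate from Theorem~\ref{thm:main}. The condition for symmetric signs involves $p^2$, whereas the condition for one-sided errors involves $p$. Theorem~\ref{thm:lower} shows that the square cannot be avoided.

\subsection{Adding a Sparse Component}
The sign condition may fail on entries of the adversary's choosing. To handle this we enlarge the norm, in the spirit of the incoherent norms of \citet{yuan17}. Let $\chi\ge\mu r$ be known. For $j<k$, index the columns of the mode-$j$ unfolding by $(i_k,\xi)$ with $\xi\in[d]^{m-2}$. Let $N_{jk}$ be the norm (\ref{eq:cone}) of this unfolding for the cone
\[
\QQ_{jk}=\Big\{Q\succeq0:\ Q_{\xi\xi}\preceq(\chi/d)^{m-2}\sum\nolimits_{\xi'}Q_{\xi'\xi'}\ \text{ for all }\xi\Big\},
\]
where the $Q_{\xi\xi}$ are the $d\times d$ diagonal blocks. Let $\fN^+$ be the average of all the norms $N_k$ and $N_{jk}$.

\begin{theorem}\label{thm:slice}
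Suppose Assumptions~\ref{as:inc} and \ref{as:sign} hold, and that
\[
n\ge C\chi^md^{m/2}\log d,\qquad\alpha\le c\,g\,\chi^{2-3m/2}
\]
for a large constant $C$ and a small constant $c$. Use $\fN^+$ and $\lambda=g(d/\chi)^{m/2}/4$ in (\ref{eq:est}). With probability at least $1-d^{-2}$, the bound (\ref{eq:bound}) holds for the data $\T^*+\S^*+\Z+\R$, simultaneously for all admissible $\S^*,\Z$ and all $\R\in\SS_\alpha$.
\end{theorem}

In Example~\ref{ex:one} with bounded $\chi$, this allows $\alpha\asymp p$. That order is the best possible, since with $\alpha=2p$ the adversary can with high probability overwrite every clean entry.

\subsection{Tensor PCA under One-sided Heavy-tailed Noise}\label{sec:heavy}
\begin{corollary}
Let the entries of $\A-\T^*$ be independent and nonnegative. Suppose that for some $\sigma,\rho>0$, each is at most $t$ with probability at least $(t/\sigma)^\rho$, for all $0<t\le\sigma$. Let $p=2C_1n_0/d^m\le1$. Then (\ref{eq:est}) with $\tau=p/2$ and $\delta=\sigma p^{1/\rho}$ satisfies $d^{-m}\lone{\widehat\T-\T^*}\le40\sigma p^{1/\rho}$ with probability at least $1-d^{-2}$.
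\end{corollary}

Indeed, the entries whose noise is at most $\delta$ contain a random set of density $p$. Assign the noise on this set to $\Z$ and the rest to $\S^*$, and apply Corollary~\ref{cor:one}. No moment, common distribution or signal strength condition is needed. For $\rho=1$ and bounded $\mu r$, the mean absolute error is $O(\sigma d^{-m/2}\log d)$. This is smaller than the order $\sigma d^{-(m-1)/2}$ familiar from Gaussian noise.

\section{Lower Bounds and the Sharp Threshold}
\begin{theorem}\label{thm:lower}
Let $\delta=0$, $g\le1/4$, $\mu r\le d$ and $n\le2^{-m-4}(\mu r)^{m-1}d\log d$. For every estimator, there are a tensor satisfying Assumption~\ref{as:inc} and errors satisfying Assumption~\ref{as:sign} for which exact recovery has probability at most $e^{-\sqrt d/4}$. When $m=2$, the tensor can be taken with $\nu\le\mu r$.
\end{theorem}

Hence, for matrices with $\nu\lesssim\mu r\log d$, Theorem~\ref{thm:main} is optimal up to a constant for every $\tau$ and every $g\le1/4$. For one-sided errors and random factors we can identify the constant.

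\begin{theorem}\label{thm:sharp}
Fix $m\ge2$ and a core $\C\in\RR^{r_1\times\cdots\times r_m}$ with Tucker ranks $(r_1,\dots,r_m)$. Let $\T^*=\C\times_1U_1\cdots\times_mU_m$, where all rows of the $U_j\in\RR^{d\times r_j}$ are independent and uniform in the unit ball. Consider Example~\ref{ex:one} with $\delta=0$, with $\Omega$ independent of $\T^*$, and with $pd^m=\beta d\log d$ for a constant $\beta>0$. Let $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\beta<2$, there is an adversary against which every estimator recovers $\T^*$ with probability $o(1)$.
\item[(b)] If $\beta>2$, an estimator that knows only the ranks recovers $\T^*$ with probability $1-o(1)$, simultaneously for all admissible $\S^*$.
\item[(c)] If $\beta>2$ and $m=2$, program (\ref{eq:hard}) with $\lambda'=d/\log^{1/4}d$ does the same.
\item[(d)] If $\Omega$ is revealed to the estimator, then (a) and (b) hold with the threshold $2$ replaced by $1$.
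\end{enumerate}
\end{theorem}

The factor two has a simple source. A change in one row of a factor raises about half of a slice and lowers the other half. With known locations, any clean entry of that slice exposes the change. With hidden locations, only the clean entries in the raised half do.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{thm:gen}}
Let $\psi(\H)=\max\{\inp\Y\H:\E\pm\Y\in\partial\fN(\T^*)\}$ and
\[
\tn\H=g\lone\H+\lambda\psi(\H).
\]
This is the norm whose dual unit ball is $\BB$. Let $b_\omega$ and $b'_\omega$ be the indicators of $\Omega_1$ and $\Omega_2$, and write $h_\omega=[\H]_\omega$.

\paragraph{Step 1: the event.} A tensor with entries in $[-1,1]$ has dual norm at most $1/g$. Apply Lemma~\ref{lem:con} to $b$ and to $b'$ with $t=1/64$ and $M=1/g$, using (b). Apply Chernoff's bound to $|\Omega_1|$. With the stated probability, $|\Omega_1|\le4\tau d^m$ and, for all $\H$,
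\begin{equation}\label{eq:dev}
\Big|\sum\nolimits_\omega(b_\omega-\tau-g)(h_\omega)_+\Big|+\Big|\sum\nolimits_\omega(b'_\omega-\tau+g)(h_\omega)_-\Big|\le\tfrac14\tn\H .
\end{equation}
This event does not involve $\S^*$, $\Z$ or $\R$.

\paragraph{Step 2: growth of the loss.} Let $f_\omega(h)$ be the $\omega$-th term of $\fL$ at $[\T^*]_\omega+h$. Its derivative lies in $[-\tau,1-\tau]$. Suppose first that $[\R]_\omega=0$.

If $b_\omega=1$, then $[\S^*]_\omega\le0$, so $f_\omega'(h)=1-\tau$ for $h>2\delta$. If $b'_\omega=0$, then $[\S^*]_\omega\ge0$, so $f'_\omega(h)\le0$ for $h<0$ and $f'_\omega(h)=-\tau$ for $h<-2\delta$. Integrating, we get in all cases
\[
f_\omega(h)-f_\omega(0)\ge(b_\omega-\tau)h_++(\tau-b'_\omega)h_--2\delta(b_\omega+\tau).
\]
If $[\R]_\omega\ne0$, the same inequality holds after subtracting $|h|$ on the right.

Apply (c) to the signs of $\H$ on the support of $\R$. This shows that the sum of $|h_\omega|$ over that support is at most $\tn\H/4$. Summing over $\omega$ and using (\ref{eq:dev}),
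\[
\fL(\T^*+\H)-\fL(\T^*)\ge g\lone\H-\tfrac12\tn\H-10\delta\tau d^m .
\]

\paragraph{Step 3: conclusion.} By the subgradient inequality and (a),
\[
\lambda\fN(\T^*+\H)-\lambda\fN(\T^*)\ge\lambda\inp\E\H+\lambda\psi(\H)\ge\lambda\psi(\H)-\tfrac14\tn\H .
\]
So the objective at $\T^*+\H$ exceeds the objective at $\T^*$ by at least $\tn\H/4-10\delta\tau d^m$. At a minimizer, $g\lone\H\le\tn\H\le40\delta\tau d^m$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We apply Theorem~\ref{thm:gen} with $\alpha=0$ and $\E=m^{-1}\sum_k\E_k$. We have $\lambda^2\linf\E^2\le C_2^2\tau\ell\nu d^{-m/2}\le C_2^2g^2/C_1$. So (a) holds if $C_1\ge16C_2^2$.

Since $\tau\ge g\ge n/d^m$, we have $\tau d^{m/2}\ge\log d$. Apply Lemma~\ref{lem:rand} to $\W=\W_\theta$ with failure probability $\eta=d^{-m-10}$. For large $C_1$, the second term of $n_0$ gives $\linf{\cP_\TT\W}\le g/64$. Moreover, $K_k(\W)\le K:=C(\tau\ell d^{m/2})^{1/2}$ for all $k$, with $K_k$ as in Lemma~\ref{lem:sub}.

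Any two modes lie in different groups for some cyclic shift. So Lemma~\ref{lem:sub} gives $\E\pm\cP_J\W/(mK)\in\partial\fN(\T^*)$ whenever $|J|\ge2$. By convexity,
\[
\E\pm(\W-\cP_\TT\W)/(m2^mK)\in\partial\fN(\T^*).
\]
Choose $C_2$ so that $\lambda\ge64m2^mK$. Then $64\W\in\BB$, which proves (b). Finally, $g\ge d^{-m}$ and $\tau d^m\ge C_1d\log d$, so the failure probability is at most $d^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:slice}}
\paragraph{Step 1: subgradients.} Let $T$ be the mode-$j$ unfolding of $\T^*$, with singular value decomposition $U\Sigma V^\top$. Put $F=UV^\top$ and $Q=V\Sigma V^\top$.

The matrix $Q$ is a sum of rank-one terms ${\rm vec}(M){\rm vec}(M)^\top$. Each $M$ is a $d\times d^{m-2}$ matrix with $M=M\Pi$, where $\Pi=\bigotimes_{l\ne j,k}P_l$. Since $\|\Pi e_\xi\|^2\le(\chi/d)^{m-2}$, we have $Me_\xi e_\xi^\top M^\top\preceq(\chi/d)^{m-2}MM^\top$. Hence $Q\in\QQ_{jk}$.

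Taking $P=U\Sigma U^\top$ in (\ref{eq:cone}) gives $N_{jk}(\T^*)\le\inp FT$. Also $N_{jk}^*(F)\le\|F\|=1$ by Lemma~\ref{lem:norm}. Thus $F\in\partial N_{jk}(\T^*)$. As $F$ is fixed by $\cP_\emptyset$, its entries are at most $(\chi/d)^{m/2}$ in absolute value.

Let $\E$ be the average of these subgradients and the $\E_k$. Condition (a) of Theorem~\ref{thm:gen} holds by the choice of $\lambda$. Since $n\le d^m$, the hypothesis forces $r\le\chi\le\sqrt d$. It also makes $\lambda$ a large multiple of $(\tau\ell d^{m/2})^{1/2}$. So (b) follows as in the previous proof, with at most $m^2$ norms in the average.

\paragraph{Step 2: the tangent part of (c).} Let $\V\in\SS_\alpha$ with $\linf\V\le1$. Write $\cP_\TT=\sum_j\cP^{(j)}-(m-1)\cP_\emptyset$, where $\cP^{(j)}$ applies $P_l$ in all modes $l\ne j$. Entries of $P_l$ are at most $\chi/d$ in absolute value, so $\linf{\cP^{(j)}\V}\le\alpha\chi^{m-1}$.

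For an entry of $\cP_\emptyset\V$, bound $m-2$ factors by $\chi/d$ and apply $|xy|\le(x^2+y^2)/2$ to the other two. This gives the same bound. Hence $\linf{\cP_\TT\V}\le2m\alpha\chi^{m-1}\le g/4$.

\paragraph{Step 3: the other parts of (c).} Let $j<k$ belong to $J$, and let $Y$ be the mode-$j$ unfolding of $\cP_J\V$. Let $\V'$ be obtained from $\V$ by applying the factors of $\cP_J$ only in the modes other than $j,k$. Each factor has $\ell_1\to\ell_1$ norm at most $2\sqrt\chi$. So the matrix $G_{ii'}=\sum_\xi|[\V']_{i,i',\xi}|$ has row and column sums, and hence norm, at most $(4\chi)^{(m-2)/2}\alpha d^{m-1}$.

Take $Q\in\QQ_{jk}$ with trace one and let $Q'=(P_k^\perp\otimes I)Q(P_k^\perp\otimes I)$. Then $Q'\in\QQ_{jk}$. So its diagonal entry at $(i',\xi)$ is at most $(\chi/d)^{m-2}w_{i'}$, for some $w\ge0$ with $\sum_{i'}w_{i'}=\tr Q'$. Therefore
\[
\inp{Y^\top Y}Q\le(\chi/d)^{m-2}\sum\nolimits_i\Big(\sum\nolimits_{i'}G_{ii'}\sqrt{w_{i'}}\Big)^2\le K^2\tr Q',\qquad K:=(2\chi)^{m-2}\alpha d^{m/2}.
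\]
Also $F^\top Y=0$ and $\inp{F^\top F}Q\le1-\tr Q'$. Thus $N_{jk}^*(F\pm Y/K)\le1$. Since $\inp YT=0$, we get $F\pm Y/K\in\partial N_{jk}(\T^*)$.

The bound on $\alpha$ gives $4m^22^mK\le\lambda$. Averaging over $J$ as before yields $4\V\in\BB$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $u$ indicate a set of $k=\lceil d/(\mu r)\rceil\le2d/(\mu r)$ coordinates. Let $x$ be uniform on $\{\pm1\}^d$, and put $\T^*=x\otimes u\otimes\cdots\otimes u$. Assumption~\ref{as:inc} holds, and $\nu=d/k\le\mu r$ when $m=2$.

Take $\Omega_2\subset\Omega_1$, with memberships independent across entries. The adversary flips each entry $-1$ outside $\Omega_1$ and each entry $+1$ inside $\Omega_2$. This satisfies Assumption~\ref{as:sign}. Slice $i$ of mode $1$ then shows $k^{m-1}$ independent signs, each negative with probability $\tau-gx_i$.

We have ${\rm KL}({\rm Ber}(\tau-g)\,\|\,{\rm Ber}(\tau+g))\le4g^2/\{(\tau+g)(1-\tau-g)\}\le16g^2/\tau$. So the divergence between the two laws of a slice is at most $\frac12\log d$. By the Bretagnolle--Huber inequality, the Bayes error for $x_i$ is at least $\frac14e^{-{\rm KL}}\ge1/(4\sqrt d)$. The slices are independent. So the success probability, averaged over $x$, is at most $e^{-\sqrt d/4}$. \qed

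\subsection{Proof of Theorem~\ref{thm:sharp}}
Here constants may depend on $\C$ and $\beta$. For an entry $\omega$ and a mode $j$, let $c_{\omega,j}\in\RR^{r_j}$ be the contraction of $\C$ with the rows of the other factors indexed by $\omega$. Then $[\T^*]_\omega$ is the inner product of $c_{\omega,j}$ with row $\omega_j$ of $U_j$. Almost surely, any $r_j$ rows of $U_j$ are linearly independent.

\paragraph{Part (a).} By the Vapnik--Chervonenkis inequality, with probability $1-o(1)$ every open half-space through the origin contains $d/2+O(\sqrt{d\log d})$ rows of $U_2$. Condition on such $U_2,\dots,U_m$.

For each row $u_i$ of $U_1$, the adversary draws an independent copy $u'_i$. Let $n_i^+$ and $n_i^-$ count the entries of slice $i$ that would rise and fall if $u_i$ were replaced by $u_i'$. Counting along mode-$2$ fibers gives $p|n_i^+-n_i^-|=o(1)$ uniformly, and so $pn_i^+\le(\beta/2)\log d+o(1)$.

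Call slice $i$ \emph{ambiguous} if no entry that would rise is in $\Omega$. On an ambiguous slice, the adversary shows the entrywise maximum of the two versions. Elsewhere it shows $\T^*$. This is admissible. Slices are ambiguous independently, with probability at least $d^{-\beta/2-o(1)}$. So their number tends to infinity in probability.

Reveal which slices are ambiguous, their unordered pairs $\{u_i,u_i'\}$, and all other rows. This determines $\A$. Given this information, the choices of the true row within the pairs are independent, with odds $(1-p)^{\pm(n_i^+-n_i^-)}=1+o(1)$. Different choices give different tensors. Hence the success probability is $o(1)$.

\paragraph{Part (b).} Let $\varepsilon=\log^{-1/2}d$. Call $\X$ a \emph{minorant} if $\X\le\A$ and its Tucker ranks are at most $(r_1,\dots,r_m)$. The estimator returns any minorant that no minorant exceeds on more than $\varepsilon d^m$ entries.

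\emph{Step 1: agreement on most entries.} The entries of $\X-\T^*$ are polynomials of degree $m+1$ in $O(d)$ parameters. By \citet{warren68}, $s\ge v$ polynomials of bounded degree in $v$ variables have at most $(Cs/v)^v$ sign patterns. So the sets $\{\X>\T^*\}$ form a class of VC dimension $v=O(d)$.

An i.i.d. uniform sample of size $C\varepsilon^{-1}\{v\log(1/\varepsilon)+\log d\}$ meets every set of density above $\varepsilon$ in such a class, with probability at least $1-1/d$ \citep{blumer89}. We can couple $\Omega$ to contain an i.i.d. sample of size $\lfloor pd^m/2\rfloor$ with probability $1-o(1)$, and this size suffices.

For a minorant, $\{\X>\T^*\}$ misses $\Omega$, so it has density at most $\varepsilon$. Hence $\T^*$ is a valid output, and every valid output $\X$ differs from $\T^*$ on at most $2\varepsilon d^m$ entries.

\emph{Step 2: agreement on most rows.} Draw a list $R_j$ of $r_j$ uniform indices in each mode. Call the index $i$ of mode $j$ \emph{bad} if $\X\ne\T^*$ somewhere on the box obtained from $\prod_lR_l$ by replacing $R_j$ with $\{i\}$. By Markov's inequality, some choice of lists has no repetitions, has $\X=\T^*$ on $\prod_lR_l$, and leaves at most $C\varepsilon d$ bad indices.

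The common subtensor on $\prod_lR_l$ has full Tucker ranks. So the rows $R_j$ of the $j$-th factor of $\X$ form an invertible matrix. After a change of basis, $\X=\C\times_1V_1\cdots\times_mV_m$ with $V_j=U_j$ on the rows $R_j$. The unfoldings of the subtensor have full row rank, so $V_j=U_j$ also on every row that is not bad.

\emph{Step 3: agreement on all rows.} Let $B$ be the set of slices whose rows in $V_j$ and $U_j$ differ. Then $|B|=o(d)$. Consider a slice in $B$, of mode $j$, with row difference $x\ne0$. On its entries that lie in no other slice of $B$, we have $[\X-\T^*]_\omega=\inp x{c_{\omega,j}}$.

By Lemma~\ref{lem:graph}(a), the slice has at least $\eta\log d$ entries of $\Omega$ with $\inp x{c_{\omega,j}}>0$. Since $\X\le\T^*$ on $\Omega$, each of them lies in a second slice of $B$. So at least $(\eta/m)|B|\log d$ entries of $\Omega$ lie in two slices of $B$. By Lemma~\ref{lem:graph}(b), $B$ is empty and $\X=\T^*$.

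\paragraph{Part (c).} Write $u_i$ and $v_j$ for the rows of $U_1$ and $U_2$. With probability $1-o(1)$, $U_l^\top U_l\succeq(d/C)I$ for $l=1,2$. Then $\mu r\le C$ and $\nu\le C$. For a matrix $H$, put $H_\perp=P_1^\perp HP_2^\perp$. The identity $H=HP_2+P_1HP_2^\perp+H_\perp$ reads
\begin{equation}\label{eq:ab}
H_{ij}=\inp{a_i}{v_j}+\inp{u_i}{b_j}+[H_\perp]_{ij},
\end{equation}
where the vectors $a_i,b_j$ depend linearly on $H$.

Regard $\Omega$ as a bipartite graph. Give row $i$ the weight $x_i=\|a_i\|$ and column $j$ the weight $x_j=\|b_j\|$. Let $s$ be the total weight, and let $s_k$ be the sum of the $k$ largest weights. Entries of $P_2$ are $O(1/d)$, so $ds\le C_0\lone H$. Put $\kappa=\beta/(32C_0)$.

\emph{Step 1: a deviation bound.} Condition on the factors and let $W=\W_p$. Consider the $2d$ vectors $\sum_jW_{ij}v_j$ and $\sum_iW_{ij}u_i$. By Bernstein's inequality, there is $\gamma\in(0,1/4)$ such that each has norm above $\kappa\log d$ with probability at most $d^{-3\gamma}$. The row vectors are independent, and so are the column vectors.

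Let $k=\lceil d^{1-2\gamma}\rceil$. With probability at least $1-d^{-2}$, at most $k$ of these vectors have norm above $\kappa\log d$, all have norm at most $C\log d$, and $\|W\|\le C\sqrt{\log d}$ by (\ref{eq:bvh}). Then $W$ has dual norm at most $1$ for the norm
\[
\tn H=(\kappa s+Cs_k)\log d+C\sqrt{\log d}\,\|H_\perp\|_* .
\]
Apply Lemma~\ref{lem:con} with $t=1$ and $M=d$. With probability $1-o(1)$, every $H$ that is nonpositive on $\Omega$ satisfies $p\lone{H_+}\le8\tn H$. Hence
\begin{equation}\label{eq:plus}
\lone{H_+}\le\tfrac14\lone H+Cds_k+Cd\,\|H_\perp\|_*/\sqrt{\log d}.
\end{equation}

\emph{Step 2: the largest weights.} With probability $1-o(1)$, all degrees are at most $C\log d$. Let $F$ be the set of edges that meet the $k$ heaviest vertices. It covers at most $d^{1-\gamma}$ vertices. By Lemma~\ref{lem:graph}(b), every subgraph of $F$ has a vertex of degree at most $3$. So $F$ has an orientation with out-degrees at most $3$.

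Since $\C$ is invertible, Lemma~\ref{lem:graph}(a) gives, after decreasing $\eta$, at least $\eta\log d$ edges with $\inp{a_i}{v_j}\ge\eta x_i$ at each row $i$. The same holds for columns. At a heavy vertex $z$, all but three of these edges point to $z$. For such an edge $e$ with tail $z'$, (\ref{eq:ab}) and $H_e\le0$ give $\eta x_z\le x_{z'}+|[H_\perp]_e|$. Summing,
\[
\eta(\eta\log d-3)s_k\le3s+\sum\nolimits_{e\in F}|[H_\perp]_e|\le3s+C\sqrt{\log d}\,\|H_\perp\|_* .
\]
For the last step, split $F$ by the side on which an edge starts. Each part has degrees at most $3$ on one side and $C\log d$ on the other. So any sign matrix on it has norm at most $\sqrt{3C\log d}$.

Substituting in (\ref{eq:plus}), we get
\[
\lone{H_+}\le(\tfrac14+o(1))\lone H+o(\lambda')\|H_\perp\|_* .
\]

\emph{Step 3: conclusion.} Let $\T^*+H$ be feasible for (\ref{eq:hard}) and at least as good as $\T^*$. Then $H\le0$ on $\Omega$, and the subgradient inequality for the nuclear norm gives
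\[
\lambda'\big(\|H_\perp\|_*-\sqrt\nu\,\lone H/d\big)\le\sum\nolimits_{i,j}H_{ij}=2\lone{H_+}-\lone H .
\]
Since $\lambda'=o(d)$, Step 2 forces $H=0$.

\paragraph{Part (d).} If $\beta<1$, then with probability $1-o(1)$ some slice of mode $1$ misses $\Omega$. The adversary sets all entries outside $\Omega$ to $\|\C\|_{\rm F}$. The row of that slice is then independent of the data, so it cannot be recovered.

If $\beta>1$, return any tensor of the given ranks that equals $\A$ on $\Omega$. Step 1 of part (b) applies to both $\{\X>\T^*\}$ and $\{\X<\T^*\}$. Step 2 is unchanged. Step 3 needs only $\inp x{c_{\omega,j}}\ne0$, which the second half of Lemma~\ref{lem:graph}(a) supplies. \qed

\section{Technical Lemmas}
\begin{lemma}\label{lem:con}
Let $\tn\cdot$ be a norm whose dual $\tn\cdot_*$ is at most $M$ on tensors with entries in $[-1,1]$. Suppose that $\PP(\tn{\W_\theta}_*>t)\le\eta$. Let $b_\omega$ be independent Bernoulli variables with mean $\theta$. Then, with probability at least $1-M\eta/t$,
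\[
\Delta:=\sup\nolimits_{\tn\H\le1}\Big|\sum\nolimits_\omega(b_\omega-\theta)([\H]_\omega)_+\Big|\le8t .
\]
\end{lemma}
\begin{proof}
Let $\epsilon_\omega$ be independent uniform signs. The contraction principle \citep[Theorem 4.12]{lt91} states that
\[
\EE\,\Phi\Big(\tfrac12\sup\nolimits_h\big|\textstyle\sum_\omega\epsilon_\omega\varphi(h_\omega)\big|\Big)\le\EE\,\Phi\Big(\sup\nolimits_h\big|\textstyle\sum_\omega\epsilon_\omega h_\omega\big|\Big).
\]
Here $\Phi$ is convex and nondecreasing, $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, and $h$ ranges over a bounded set.

Symmetrize $\Delta$, which costs a factor $2$. Then apply contraction conditionally on $b$, with $\varphi(x)=x_+$ and $h_\omega=b_\omega[\H]_\omega$. This gives $\EE(\Delta-4t)_+\le\EE(4\tn{\W_\theta}_*-4t)_+\le4M\eta$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:norm}
The function $N_\QQ$ is a norm, and its dual satisfies
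\[
N_\QQ^*(Y)^2=\max\{\inp{Y^\top Y}Q:\ Q\in\QQ,\ \tr Q=1\}.
\]
For all $k$ and $J$, we have $N_k^*(\cP_J\Y)\le N_k^*(\Y)$. The tensors $\E_k$ exist, and $1\le\nu\le(\mu r)^m$.
\end{lemma}
\begin{proof}
The function $N_\QQ$ is finite, convex and absolutely homogeneous, and it dominates the nuclear norm. So it is a norm. Let $s^2$ be the displayed maximum. For feasible $(P,Q)$,
\[
\inp YX\le(\tr P)^{1/2}\inp{Y^\top Y}Q^{1/2}\le s(\tr P+\tr Q)/2.
\]
Equality holds for a maximizing $Q$ with $X=YQ/s$ and $P=YQY^\top/s^2$. This proves the formula.

If $\Pi,\Pi'$ are orthogonal projectors, conjugation by $\Pi\otimes\Pi'$ commutes with $\Gamma$ and does not increase the trace of $Q\succeq0$. This proves the second claim for odd $m$. For even $m$, $N_k^*$ is an operator norm and the claim is clear.

A subgradient at $\T^*$ is a tensor $\E$ with $N_k^*(\E)\le1$ and $\inp\E{\T^*}=N_k(\T^*)$. So $\cP_\emptyset$ maps subgradients to subgradients. Next, $N_k^*(\E_k)\le1$ gives $\inp{\E_k}{x_1\otimes\cdots\otimes x_m}\le\prod_j\|x_j\|$, because $xx^\top\otimes yy^\top\in\QQ$. Taking $x_j=\pm P_je_{\omega_j}$ yields $\nu\le(\mu r)^m$. Finally, $N_k(\T^*)\ge\|\T^*\|_{\rm F}$ implies $\|\E_k\|_{\rm F}\ge1$, so $\nu\ge1$.
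\end{proof}

\begin{lemma}\label{lem:sub}
Put $K_k(\W)=N_k^*(\W)$ for even $m$, and $K_k(\W)=\max\{N_k^*(\W),\|(E_k^\top W)^\Gamma\|\}$ for odd $m$. Here $E_k$ and $W$ are the $d\times q^2$ unfoldings used in $N_k$. If $J$ meets at least two of the groups that define $N_k$, and $K_k(\W)\le1$, then $\E_k\pm\cP_J\W\in\partial N_k(\T^*)$.
\end{lemma}
\begin{proof}
Let $E$ and $Y$ be the unfoldings of $\E_k$ and $\pm\cP_J\W$. Since $\cP_J\T^*=0$, it suffices to show that $N_k^*(E+Y)\le1$. For even $m$, $E$ and $Y$ have orthogonal row spaces and orthogonal column spaces, and the claim follows.

Let $m$ be odd. Let $\Pi_a$ and $\Pi_b$ be the tensor products of the $P_j$ over the groups $a$ and $b$. Put $\Pi_{00}=\Pi_a\otimes\Pi_b$, $\Pi_{01}=\Pi_a\otimes\Pi_b^\perp$, and so on. Fix $Q\in\QQ$ with trace one, and let
\[
w_{st}=\tr(\Pi_{st}Q)=\tr(\Pi_{st}Q^\Gamma).
\]
These four numbers are nonnegative and sum to one. We have $E=E\Pi_{00}$, and $Y=Y\Pi_{st}$ for some $st\ne00$. Since $\Pi_{st}Q\Pi_{st}\in\QQ$, Lemma~\ref{lem:norm} gives $\inp{E^\top E}Q\le w_{00}$ and $\inp{Y^\top Y}Q\le w_{st}$.

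If $J$ contains the single mode, then $E^\top Y=0$ and we are done. Otherwise $st=11$ and $E^\top Y=\Pi_{00}E^\top Y\Pi_{11}$. Partial transposition turns this into
\[
(E^\top Y)^\Gamma=\Pi_{01}(E^\top Y)^\Gamma\Pi_{10}.
\]
This matrix is $\pm(E^\top W)^\Gamma$ multiplied on both sides by projectors, so its norm is at most one. As $Q^\Gamma\succeq0$, we have $\|\Pi_{01}Q^\Gamma\Pi_{10}\|_*\le\sqrt{w_{01}w_{10}}$. Therefore
\[
\inp{(E+Y)^\top(E+Y)}Q\le w_{00}+w_{11}+2\sqrt{w_{01}w_{10}}\le1. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rand}
Suppose Assumption~\ref{as:inc} holds, with $r\le\sqrt d$ if $m$ is odd. Let $\W$ have independent symmetric entries in $[-1,1]$ with variances at most $2\tau$, where $\tau d^{m/2}\ge\log d$. Put $\varrho=m(\mu r/d)^{m-1}$. For each $A>0$ there is $C=C(m,A)$ such that, with probability at least $1-d^{-A}$,
\[
\linf{\cP_\TT\W}\le C\big(\sqrt{\tau\varrho\log d}+\varrho\log d\big),\qquad\max\nolimits_kK_k(\W)\le C(\tau\ell d^{m/2})^{1/2}.
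\]
\end{lemma}
\begin{proof}
We use two known bounds for matrices of size at most $d^m$. Each fails with probability at most any prescribed negative power of $d$, at the cost of a larger $C$.

First, let $G$ be an $n_1\times n_2$ matrix with independent symmetric entries in $[-1,1]$ and variances at most $2\tau$. Corollary 3.12 of \citet{bvh16}, applied to its symmetric dilation, gives
\begin{equation}\label{eq:bvh}
\|G\|\le C\big(\sqrt{\tau(n_1+n_2)}+\sqrt{\log d}\big).
\end{equation}
Second, let $S_i$ be independent and centered, with $\|S_i\|\le L$. Suppose that $\|\sum_i\EE S_iS_i^\top\|$ and $\|\sum_i\EE S_i^\top S_i\|$ are at most $v$. Then Bernstein's inequality \citep[Theorem 6.1.1]{tropp15} gives $\|\sum_iS_i\|\le C(\sqrt{v\log d}+L\log d)$.

The diagonal entries of the projector $\cP_\TT$ are at most $\varrho$. So all its entries, and the squared norms of its rows, are at most $\varrho$ in absolute value. Bernstein's inequality gives the first claim. For even $m$, the second claim follows from (\ref{eq:bvh}).

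Let $m$ be odd. For a $d\times q^2$ matrix $F$, let $F_l$ be its $l$-th row, reshaped to $q\times q$. Up to a permutation of columns, $(F^\top G)^\Gamma=\sum_lF_l\otimes G_l^\top$. Let $F$ be fixed and let $G$ be random as above. Bernstein's inequality, applied to the entries of $G$, gives
\begin{equation}\label{eq:cross}
\|(F^\top G)^\Gamma\|\le C\Big(\sqrt{\tau q\,v(F)\log d}+\max\nolimits_l\|F_l\|\log d\Big),
\end{equation}
where $v(F)=\max\{\|\sum_lF_lF_l^\top\|,\|\sum_lF_l^\top F_l\|\}$.

Take $F=E_k$. Every combination $\sum_lx_lF_l$ with $\|x\|=1$ has norm at most one, and $F$ has rank at most $r$. So $v(F)\le r\le\sqrt d$. Since $q\sqrt d=d^{m/2}$, (\ref{eq:cross}) bounds $\|(E_k^\top W)^\Gamma\|$ as required.

It remains to bound $N_k^*(\W)$. Split $W^\top W=D+O$ into its diagonal and off-diagonal parts. By Lemma~\ref{lem:norm}, $N_k^*(\W)^2\le\|D\|+\|O^\Gamma\|$. Bernstein's inequality gives $\|D\|\le C(\tau d+\log d)$.

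Assign each entry of $W$ to $F$ or to $G$ by a fair coin, so that $W=F+G$. Then $O$ is the average of $4F^\top G$ over the coins. Given the coins, $F$ and $G$ are independent. By (\ref{eq:bvh}), $v(F)\le C\tau dq$ and $\max_l\|F_l\|^2\le C\tau d^{m/2}$. So (\ref{eq:cross}) gives $\|(F^\top G)^\Gamma\|\le t:=C\tau d^{m/2}\log d$, except with probability $d^{-A'}$, where $A'$ is as large as we wish. This norm is always at most $d^m$. By Jensen's inequality, $\EE(\|O^\Gamma\|-4t)_+\le4d^{m-A'}$. Markov's inequality then gives $\|O^\Gamma\|\le8t$ with the required probability.
\end{proof}

\begin{lemma}\label{lem:graph}
In the setting of Theorem~\ref{thm:sharp}, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Let $\beta>2$. For some constant $\eta>0$, every slice of every mode $j$ contains, for every unit $x\in\RR^{r_j}$, at least $\eta\log d$ entries of $\Omega$ with $\inp x{c_{\omega,j}}\ge\eta$. If $\beta>1$, the same holds with $|\inp x{c_{\omega,j}}|\ge\eta$.
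\item[(b)] Fix $\gamma,\eta'>0$ and a sequence $\varepsilon'=o(1)$. For a nonempty set $B$ of slices, let $e(B)$ count the entries of $\Omega$ that lie in at least two of them. Then $e(B)<2|B|$ whenever $|B|\le d^{1-\gamma}$, and $e(B)<\eta'|B|\log d$ whenever $|B|\le\varepsilon'd$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a unit $x$, the variable $\inp x{c_{\omega,j}}$ is a nonzero multilinear form in independent symmetric vectors with densities. So it is symmetric and almost surely nonzero. By compactness of the sphere, $\sup_x\PP(|\inp x{c_{\omega,j}}|\le t)\to0$ as $t\to0$. If $\beta>2$, we can therefore fix $t>0$ with $\beta\inf_x\PP(\inp x{c_{\omega,j}}>t)>1$.

Take a finite net of the sphere with mesh $t/(2\|\C\|_{\rm F})$. For a net point $x$, consider the fraction of positions in a mode-$j$ slice with $\inp x{c_{\omega,j}}>t$. It is the same for all these slices and has variance $O(1/d)$. So, with probability $1-o(1)$ over the factors, the number of such entries of $\Omega$ in a given slice is binomial with mean at least $\beta'\log d$, for a constant $\beta'>1$.

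By Chernoff's bound, this number is below $\eta\log d$ with probability at most $d^{-\beta'+\eta\log(e\beta'/\eta)}$. This is $o(1/d)$ for a small $\eta\le t/2$. Take a union bound over slices and net points, and use $\|c_{\omega,j}\|\le\|\C\|_{\rm F}$ to pass to all $x$. With absolute values, the same argument needs only $\beta>1$.

(b) If $|B|=s$, at most $s^2d^{m-2}$ positions lie in two slices of $B$. By Chernoff's bound and a union bound, the probability that $e(B)\ge Ks$ for some $B$ of size $s$ is at most
\[
\Big[\frac{emd}s\Big(\frac{e\beta s\log d}{Kd}\Big)^K\Big]^s .
\]
The bracket is $o(1)$ uniformly, both for $K=2$ and $s\le d^{1-\gamma}$, and for $K=\eta'\log d$ and $s\le\varepsilon'd$. Summing over $s\ge1$ finishes the proof.
\end{proof}

\end{document}
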